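# The Exact Number of Rounds for Identification in Graphical Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical bilinear bandit, a learner places arms on the nodes of a graph, and each edge returns a bilinear measurement of an unknown $d\times d$ matrix. We ask how many rounds it takes for these measurements to determine the matrix. For every graph, every dimension and every $t\ge 4$, we prove an exact formula for the number of parameters that $t$ rounds leave undetermined. It can be evaluated in linear time, and it fails for $t=1,2,3$. The formula gives the low-noise limit of the optimal sample complexity of best edge-arm identification. A weighted version gives the minimax number of rounds at every noise level, up to logarithmic factors. By duality, we also obtain a Laman-type rigidity theorem, in all dimensions, for joins of four or more copies of a graph.

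## 1. Introduction

When the members of a team interact in pairs, one trial of a joint configuration measures many interactions at once. An operator who retunes a cellular network, for instance, gets a reading for every pair of neighboring antennas. These readings can be redundant, since an antenna shows the same setting to all its neighbors. The number of trials needed therefore depends on the shape of the network as well as on its size.

Rizk et al. (2021) modeled this situation as a *graphical bilinear bandit* on a graph $\mathcal G=(V,E)$. In round $s$, the learner

1. assigns an arm $x_s^{(i)}\in\mathcal X\subset\mathbb R^d$ to every node $i$,
2. receives from every edge $ij$ noisy values of $x_s^{(i)\top}\mathbf M_\star x_s^{(j)}$.

The symmetric matrix $\mathbf M_\star$ is unknown. Their method estimates it, finds the best pair of arms, and places this pair across a cut to obtain a $1/2$-approximate joint arm.

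One of their main concerns is the influence of the graph, which they study through upper bounds on the variance of one sampling rule. This leaves two questions open. How many rounds does a given graph require, whatever the strategy? Which feature of the graph decides this number?

There is a simple obstruction. The arms pulled on a set $A$ of nodes during $t$ rounds span at most $t|A|$ dimensions. The edges meeting $A$ say nothing about $\mathbf M_\star$ on the orthogonal complement, so the other edges must supply that information.

Our main result is that **from four rounds on, this is the only obstruction**. The least possible number of undetermined parameters after $t\ge4$ rounds is exactly

$$\max_{A\subseteq V}\left[\binom{(d-t|A|)_++1}{2}-t\,e(\mathcal G-A)\right],$$

where $e(\mathcal G-A)$ counts the edges that avoid $A$. Some restriction on $t$ is to be expected, because the case $t=1$ is equivalent to the generic rigidity problem in all dimensions.

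In Section 4 we show that the maximum is found by repeatedly deleting a node of largest degree. Section 5 gives the main theorem and its consequences for sample complexity. Section 6 evaluates the formula on standard graphs. Complete proofs are in the appendix.

## 2. Related Work

**Graphical bilinear bandits.** Rizk et al. (2021) adapt the G-allocation of Soare et al. (2014) by sampling the nodes independently. Their convergence theorem applies after a burn-in of at least $d^4$ rounds on every graph, and their lower bound vanishes with the noise. Rizk et al. (2022) study approximate regret in the same model. Neither paper gives a lower bound that distinguishes graphs with the same number of edges.

**Symmetric tensor matroids.** The linear dependencies among the measurements of one generic round form the symmetric tensor matroid. Brakensiek et al. (2024) proved that it is dual to the generic rigidity matroid. Jackson and Tanigawa (2025) describe the flats behind the obstruction above, and characterize independence for $d\le5$. Our theorem computes the rank, for every $d$, on any disjoint union of four or more copies of a graph. For cliques with loops, the analogous question concerns quadrics through generic subspaces (Carlini et al., 2012).

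**Rigidity.** Maxwell's edge count characterizes independence in the plane (Pollaczek-Geiringer, 1927; Laman, 1970), but not in higher dimensions. A recent preprint gives a good characterization in dimension three (arXiv:2612.32313), and Heaton (2026) gives a criterion based on Young tableaux in all dimensions. Other results concern complete bipartite graphs (Bolker and Roth, 1980), joins (Sun and Ye, 2010), large minimum degree (Krivelevich et al., 2024) and complements of bounded-degree graphs (Haslegrave et al., 2026). To our knowledge, no rank formula was known for the graphs treated here.

**Techniques.** Proving a generic rank statement by counting the dimension of an incidence variety is standard; see for example Conca et al. (2015). Lemma B.3 uses coprime leading monomials in the manner of Conca and Welker (2019). The main new ingredient is the combinatorial Lemma B.1, whose first step is an uncrossing argument.

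## 3. Preliminaries and Notations

Let $\mathcal G$ be a simple undirected graph with $n$ nodes and $e(\mathcal G)\ge1$ edges, and let $d\ge2$. Each edge returns one reward per direction, so a round yields $m=2e(\mathcal G)$ rewards. The noise terms are independent $\mathcal N(0,\sigma^2)$ variables. A finite arm set is assumed to span $\mathbb R^d$, and $K$ denotes its size. An *edge-arm* is an unordered pair of arms $\{x,x'\}$, possibly equal, with value $x^\top\mathbf M_\star x'$. Non-symmetric matrices are treated in Appendix D.

Set $\beta(y)=y(y+1)/2$ for $y\ge0$ and $\beta(y)=0$ for $y\le0$. This function is convex and nondecreasing. For integers $D\ge1$ and $y\ge1$,

$$\beta(D+y)-\beta(D)=yD+\beta(y),\qquad \beta(D)-\beta(D-y)\le y(D-1)+1. \tag{1}$$

The *blind space* of a $t$-round allocation is the space of symmetric matrices $\mathbf Q$ such that

$$x_s^{(i)\top}\mathbf Q\,x_s^{(j)}=0\qquad\text{for all } s\le t,\ ij\in E.$$

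Adding such a matrix to $\mathbf M_\star$ does not change the law of the rewards.

The *defect* $\operatorname{def}_t(\mathcal G,d)$ is the least dimension of the blind space over all allocations of arms in $\mathbb R^d$. It is attained outside the zero set of a nonzero integer polynomial. In particular, it is attained almost surely by independent Gaussian arms, and always by *generic* arms, meaning arms whose coordinates are algebraically independent over $\mathbb Q$. We define

$$t_\star=\min\{t:\operatorname{def}_t(\mathcal G,d)=0\}.$$

Any shorter run leaves a nonzero blind space, whatever the arm set and however adaptively the arms are chosen.

## 4. A Counting Condition

We begin with the obstruction from the introduction.

**Proposition 4.1.** *For all $t\ge1$ and $A\subseteq V$,*
$$\operatorname{def}_t(\mathcal G,d)\ge\beta(d-t|A|)-t\,e(\mathcal G-A).$$

*Proof.* The symmetric matrices whose kernel contains all the arms pulled on $A$ form a space of dimension at least $\beta(d-t|A|)$. They satisfy the equations of the edges meeting $A$. There are $t\,e(\mathcal G-A)$ other equations. ∎

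With noise, each parameter has to be measured several times. For $\lambda\ge1$, let $T_\lambda$ be the least integer $t\ge1$ such that

$$t\,e(\mathcal G-A)\ \ge\ \lambda\,\beta(d-t|A|)\qquad\text{for all }A\subseteq V. \tag{2}$$

The condition is monotone in $t$, and Proposition 4.1 gives $t_\star\ge T_1$. Although (2) involves $2^n$ sets, for $t\ge2$ it is enough to test the sets produced by Algorithm 1.

> **Algorithm 1: Greedy deletion**
>
> **Input:** $\mathcal G=(V,E)$
>
> Set $A_0=\emptyset$ and $e_0=e(\mathcal G)$.
>
> **For** $k=1,\dots,n$: choose a node $v$ of largest degree in $\mathcal G-A_{k-1}$, and set $A_k=A_{k-1}\cup\{v\}$ and $e_k=e(\mathcal G-A_k)$.
>
> **Return** $(e_0,\dots,e_n)$.

With nodes bucketed by degree, the algorithm runs in time $O(n+m)$.

**Theorem 4.2.** *For $t\ge2$ and $\lambda\ge1$, and however ties are broken,*
$$\max_{A\subseteq V}\big[\lambda\beta(d-t|A|)-t\,e(\mathcal G-A)\big]=\max_{0\le k\le n}\big[\lambda\beta(d-tk)-t\,e_k\big].$$
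*If $\mathcal G$ is regular, both sides equal $\max\{0,\lambda\beta(d)-t\,e(\mathcal G)\}$.*

The proof is in Appendix A.

## 5. Identification of $\mathbf M_\star$

### 5.1 An Exact Formula

We can now state the main result.

**Theorem 5.1.** *For every graph $\mathcal G$, every dimension $d$ and every $t\ge4$,*
$$\operatorname{def}_t(\mathcal G,d)=\max_{A\subseteq V}\big[\beta(d-t|A|)-t\,e(\mathcal G-A)\big]=\max_{0\le k\le n}\big[\beta(d-tk)-t\,e_k\big].$$
*Consequently $T_1\le t_\star\le\max\{T_1,4\}$, and $t_\star=T_1$ whenever $T_1\ge4$.*

**Sketch of proof.** Stack the $tn$ arms as the rows of a matrix $\mathbf X$. A linear relation among the measurements is a symmetric matrix $\Omega$ with $\mathbf X^\top\Omega\mathbf X=0$. It has one diagonal block per round, supported on $E$.

If $\Omega$ has rank at least $2r$, this equation imposes at least $\beta(d)-\beta(d-r)$ conditions on $\mathbf X$. Since $\mathbf X$ is generic, $\Omega$ must have enough free parameters to make up for them.

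We bound these parameters by Gaussian elimination in each block. Pivoting on an edge deletes its two ends and lowers the rank by two. The key lemma finds an edge whose two ends can be deleted at the price that the count charges for a single node. Iterating this choice gives a bound that matches Proposition 4.1 exactly. Appendix B contains the full proof.

The number four is optimal, even for deciding whether the defect vanishes.

**Proposition 5.2.** *For each $t\in\{1,2,3\}$ there are $\mathcal G$ and $d$ such that (2) holds with $\lambda=1$, but $\operatorname{def}_t(\mathcal G,d)>0$.*

Theorem 5.1 also has a geometric reading. The *join* of several graphs is their disjoint union together with all edges between different parts.

**Corollary 5.3.** *Let $H$ be the join of $t\ge4$ copies of any graph, let $N$ be its number of nodes, and let $1\le q\le N-2$. The rank of $H$ in the generic $q$-dimensional rigidity matroid is*
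$$e(H)-\max_{U\subseteq V(H),\ |U|\ge q+1}\left[e(H[U])-q|U|+\binom{q+1}{2}\right]_+.$$
*In particular, $H$ is independent if and only if it satisfies Maxwell's count $e(H[U])\le q|U|-\binom{q+1}2$ for all $|U|\ge q+1$.*

### 5.2 Sample Complexity Analysis

We return to the task of finding the best edge-arm. A strategy with stopping time $\tau$ is *$\delta$-correct* if, for every symmetric $\mathbf M_\star$, the probability that it stops with a suboptimal edge-arm is at most $\delta$. Let $\Delta_{\min}$ be the gap between the two best edge-arms, and let $L=\log(4K^2/\delta)$.

**Theorem 5.4.** *Let $\mathcal X$ be finite and let $\delta\in(0,1)$.*

1. *If $\mathcal X$ lies in no affine hyperplane, every $\delta$-correct strategy satisfies $\mathbb P(\tau<t_\star)\le2\delta K^{nt_\star}$, for all $\mathbf M_\star$ and $\sigma$.*
2. *If $\mathcal X$ is generic and $K\ge nt_\star$, there are a constant $w=w(\mathcal G,\mathcal X)$ and a $\delta$-correct strategy such that $\mathbb E[\tau]\le(1+\delta)t_\star$ whenever $32w\sigma^2L<\Delta_{\min}^2$.*

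*In the second case, if $\Delta_{\min}>0$, the optimal expected number of rounds tends to $t_\star$ as $\delta\to0$ and $\sigma^2\log(1/\delta)\to0$.*

This result is exact, but it concerns generic arms and low noise. The same count governs worst-case arm sets at every noise level.

**Theorem 5.5.** *Let $\varepsilon>0$ and $\lambda=\max\{1,\sigma^2/\varepsilon^2\}$.*

1. *For every finite $\mathcal X$, an $\varepsilon$-optimal edge-arm can be found with probability at least $1-\delta$ in $O(T_\lambda L^2)$ rounds, with an absolute implied constant.*
2. *If $\mathcal X$ is the canonical basis, any strategy with a budget of $t$ rounds that does so with probability at least $2/3$ for all $\mathbf M_\star$ has $t\ge T_\lambda/32$.*

The upper bound uses the independent sampling rule of Rizk et al. (2021). That rule is therefore minimax optimal on every graph, up to the factor $O(L^2)$. Both theorems are proved in Appendix C.

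## 6. Influence of the Graph Structure on $t_\star$

Theorem 4.2 settles regular graphs directly. For the complete bipartite graph $K_{a,b}$ with $a\le b$, it gives $e_k=(a-k)_+b$. The function $k\mapsto\lambda\beta(d-tk)-te_k$ is convex on $[0,a]$ and nonincreasing afterwards, so only $k=0$ and $k=a$ matter. This yields Table 1.

| Graph | $T_\lambda$ |
|---|---|
| Matching, circle, complete, any regular graph | $\lceil\lambda d(d+1)/m\rceil$ |
| Star | $\max\{d,\ \lceil\lambda d(d+1)/m\rceil\}$ |
| $K_{a,b}$, $a\le b$ | $\max\{\lceil d/a\rceil,\ \lceil\lambda d(d+1)/m\rceil\}$ |

*Table 1: Each entry is valid when it is at least 2. For $\lambda=1$, it equals $t_\star$ when it is at least 4.*

The variance bounds of Rizk et al. (2021) place the complete graph between the circle and the star. In terms of $T_\lambda$, it is as good as a matching with the same number of edges. Extra rounds are caused only by a few nodes that meet a large share of the edges.

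The critical set need not be empty or cover all edges. Take $d=100$ and a wheel with 100 spokes. Counting parameters suggests 26 rounds. Yet 27 rounds leave a blind space of dimension $\beta(73)-2700=1$, certified by the hub, and $t_\star=28$.

## 7. Conclusion

We determined how many parameters $t\ge4$ rounds can reveal on an arbitrary graph, and showed that the same count controls best edge-arm identification. When $T_1\le3$, our results only place $t_\star$ between $T_1$ and 4. The case $t=1$ is the general rigidity problem, and we do not know whether $t=2$ or $t=3$ admits a corrected formula.

## References

- *A proof of Graver's maximality conjecture* (2026). arXiv:2612.32313.
- Bolker, E. D. and Roth, B. (1980). When is a bipartite graph a rigid framework? *Pacific J. Math.* 90.
- Brakensiek, J., Dhar, M., Gao, J., Gopi, S., and Larson, M. (2024). Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778.
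- Carlini, E., Catalisano, M. V., and Geramita, A. V. (2012). Subspace arrangements, configurations of linear spaces and the quadrics containing them. *J. Algebra* 362.
- Conca, A., Edidin, D., Hering, M., and Vinzant, C. (2015). An algebraic characterization of injectivity in phase retrieval. *Appl. Comput. Harmon. Anal.* 38.
- Conca, A. and Welker, V. (2019). Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. *Algebra & Number Theory* 13.
- Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.
- Haslegrave, J., Michaeli, P., and Nixon, A. (2026). Rigidity of complements of bounded-degree graphs. arXiv:2609.05058.
- Heaton, A. (2026). Generic rigidity and the Grassmannian. arXiv:2604.05442.
- Jackson, B. and Tanigawa, S. (2025). Symmetric tensor matroids, dual rigidity matroids, and the maximality conjecture. arXiv:2503.14780.
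- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Krivelevich, M., Lew, A., and Michaeli, P. (2024). Minimum degree conditions for graph rigidity. arXiv:2412.14364.
- Laman, G. (1970). On graphs and rigidity of plane skeletal structures. *J. Engrg. Math.* 4.
- Pollaczek-Geiringer, H. (1927). Über die Gliederung ebener Fachwerke. *ZAMM* 7.
- Rizk, G., Thomas, A., Colin, I., Laraki, R., and Chevaleyre, Y. (2021). Best arm identification in graphical bilinear bandits. *ICML*.
- Rizk, G., Colin, I., Thomas, A., Laraki, R., and Chevaleyre, Y. (2022). An α-no-regret algorithm for graphical bilinear bandits. *NeurIPS*.
- Soare, M., Lazaric, A., and Munos, R. (2014). Best-arm identification in linear bandits. *NIPS*.
- Sun, T. and Ye, C. (2010). Rigidity of graph joins and Hendrickson's conjecture. arXiv:1011.3208.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

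---

## A. A Counting Condition

### A.1 Proof of Theorem 4.2

The right side is at most the left side, and it is nonnegative (take $k=n$). We may thus assume that the left side is positive. Let $A$ be a maximizer, so that $D=d-t|A|\ge1$.

For $v\notin A$, comparing $A$ with $A\cup\{v\}$ gives
$$t\deg_{\mathcal G-A}(v)\le\lambda\big(\beta(D)-\beta(D-t)\big)\le\lambda tD.$$
Now let $S\subsetneq A$ and $y=|A\setminus S|$. In $\mathcal G-S$, every node outside $A$ has degree at most $\lambda D+y$. Comparing $A$ with $S$ and using (1),
$$e(\mathcal G-S)-e(\mathcal G-A)\ge\lambda y\Big(D+\frac{ty+1}2\Big)>y(\lambda D+y).$$
Hence some node of $A\setminus S$ has degree larger than $\lambda D+y$ in $\mathcal G-S$. Every node of largest degree in $\mathcal G-S$ therefore lies in $A$. By induction, $A=A_{|A|}$.

Suppose that $\mathcal G$ is regular and $A\ne\emptyset$. The case $S=\emptyset$ forces $A=V$. But removing one node from $V$ increases the $\beta$ term and uncovers no edge, contradicting maximality. So $A=\emptyset$. ∎

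## B. An Exact Formula

In Sections B.1 to B.3, the integer $t\ge4$ is fixed. Given a graph $G$, possibly without edges, and integers $d$ and $Z$, we call $(G,d,Z)$ *admissible* if

$$t\,e(G-A)+Z\ge\beta(d-t|A|)\qquad\text{for all }A\subseteq V(G). \tag{3}$$

Taking $A=V(G)$ shows that $Z\ge0$.

### B.1 Choosing a pivot

**Lemma B.1.** *If $(G,d,Z)$ is admissible and $G$ has an edge, then it has an edge $uv$ such that $(G-\{u,v\},\,d-t,\,Z)$ is admissible.*

*Proof.* For $B\subseteq V(G)$, define
$$g(B)=t\,e(G-B)+Z-\beta(d+t-t|B|).$$
An edge $f$ has the required property exactly when $g(B)\ge0$ for all $B\supseteq f$. Suppose that no edge has it.

For each edge $f$, choose $B_f$ minimizing $g$ among the supersets of $f$. Put $P_f=B_f\setminus f$ and $D_f=d+t-t|B_f|$. Then

$$t\,e(G-B_f)+Z<\beta(D_f), \tag{4}$$

so $D_f\ge1$. Comparing (4) with (3) for $A=B_f\setminus\{x\}$ shows that every $x\in B_f$ has a neighbor outside $B_f$.

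**Step 1: if $|B_f|\le|B_{f'}|$, then $P_f\subseteq B_{f'}$.**

Suppose that $Y=P_f\setminus B_{f'}$ has $y\ge1$ elements. Let $h=|B_{f'}|-|B_f|\ge0$ and $D=D_{f'}$, so that $D_f=D+th$. We move $Y$ from $B_f$ to $B_{f'}$.

Removing $Y$ from $B_f$ uncovers the edges inside $Y$ and the edges from $Y$ to the complement of $B_f$. Adding $Y$ to $B_{f'}$ newly covers all of these, except those that end in $B_{f'}\setminus B_f$. Moreover,
$$|B_{f'}\setminus B_f|=h+|B_f\setminus B_{f'}|\le h+y+2.$$
Using (1), we obtain

$$\begin{aligned}
&g(B_f\setminus Y)+g(B_{f'}\cup Y)-g(B_f)-g(B_{f'})\\
&\qquad\le ty(h+y+2)-\big[ty(D+th)+\beta(ty)\big]+\big[ty(D-1)+1\big]\\
&\qquad=ty\Big[\tfrac12-(t-1)h-\big(\tfrac t2-1\big)y\Big]+1\ \le\ 1-\tfrac{ty}2\ <\ 0.
\end{aligned}$$

Since $B_f\setminus Y\supseteq f$ and $B_{f'}\cup Y\supseteq f'$, this contradicts the choice of $B_f$ or of $B_{f'}$.

**Step 2: a node of small degree.**

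Let $B_*$ be a largest set among the $B_f$, and let $D_*$ be the corresponding value of $D_f$. Some node outside $B_*$ is not isolated in $G$, since the nodes of $B_*$ have outside neighbors. Among such nodes, choose $v$ whose degree $\gamma\ge0$ in $G-B_*$ is smallest.

In $G-B_*$, the node $v$ and its $\gamma$ neighbors all have degree at least $\gamma$. Thus $e(G-B_*)\ge\gamma(\gamma+1)/2$. By (4) and $t\ge4$,
$$\beta(2\gamma)\le2\gamma(\gamma+1)\le t\,e(G-B_*)<\beta(D_*).$$
Hence $2\gamma\le D_*-1$.

Among the edges at $v$, choose $f=uv$ with $|B_f|$ largest. From now on, write
$$D=D_f,\qquad h=|B_*|-|B_f|\ge0,\qquad C=B_f\setminus\{v\}.$$
Then $D=D_*+th=d-t|C|$. Let $W$ be the set of neighbors of $v$ outside $B_f$, and let $b=|W|\ge1$.

The $b+1$ nodes of $W\cup\{u\}$ are neighbors of $v$ outside $P_f$. At most $\gamma$ of them lie outside $B_*$. By Step 1 we have $P_f\subseteq B_*$, so at most $|B_*\setminus P_f|=h+2$ of them lie in $B_*$. Therefore

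$$b\le\gamma+h+1\le\frac{D+1}2. \tag{5}$$

**Step 3: every $w\in W$ has degree $a_w\ge D+1-b$ in $G-B_f$.**

We have $|B_{vw}|\le|B_f|$ and $v\notin P_{vw}$, so Step 1 gives $P_{vw}\subseteq C$. Let $k=|C\setminus P_{vw}|$. Then $k\ge1$, because $|P_{vw}|\le|P_f|=|C|-1$. Also,
$$d-t|P_{vw}|=D+tk,\qquad D_{vw}=D+t(k-1).$$

Let $c$ be the number of edges of $G-P_{vw}$ that meet $\{v,w\}$. Subtract (4) for the edge $vw$ from (3) for $A=P_{vw}$. By (1), this gives
$$c>D+t(k-1)+\frac{t+1}2.$$
On the other hand, at most $b+k$ of these edges contain $v$, and at most $a_w+k$ others contain $w$. So
$$a_w>D-b+(t-2)(k-1)+\frac{t-3}2>D-b.$$
The claim follows since $a_w$ is an integer.

**Step 4: the set $C\cup W$ violates (3).**

By Step 3, the number of edges of $G-B_f$ that meet $W$ is at least
$$b(D+1-b)-\binom b2=\varphi(b),\qquad\text{where }\ \varphi(y)=y\Big(D+\frac32-\frac{3y}2\Big).$$
The node $v$ is isolated in $G-(C\cup W)$. Hence $e(G-(C\cup W))\le e(G-B_f)-\varphi(b)$. Combining (3) for $A=C\cup W$ with (4) gives

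$$t\varphi(b)<\beta(D)-\beta(D-tb). \tag{6}$$

If $tb\le D$, the right side equals $tb\,(D+\frac12-\frac{tb}2)$. This is at most $t\varphi(b)$, a contradiction.

If $tb>D$, the right side equals $\beta(D)$, and (5) places $b$ in the interval $[D/t,\,(D+1)/2]$. At the two ends,
$$t\varphi\Big(\frac Dt\Big)=D\Big(D+\frac32-\frac{3D}{2t}\Big)\ge\beta(D),\qquad t\varphi\Big(\frac{D+1}2\Big)=\frac{t(D+1)(D+3)}8\ge\beta(D).$$
Since $\varphi$ is concave, $t\varphi(b)\ge\beta(D)$. This again contradicts (6). ∎

### B.2 Two dimension bounds

All fields have characteristic zero. We write $F(S)$ for the field generated over $F$ by the entries of a matrix $S$, and $\operatorname{trdeg}_F$ for the transcendence degree over $F$.

**Lemma B.2.** *Let $(G,d,Z)$ be admissible and let $j\ge0$ be an integer. Let $S$ be a symmetric matrix over an extension of $F$, indexed by $V(G)$, of rank at most $2j+1$. Suppose that every entry not indexed by an edge, including every diagonal entry, is algebraic over $F$. Then*
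$$t\big(e(G)-\operatorname{trdeg}_FF(S)\big)+Z\ge\beta(d-tj).$$

*Proof.* We use induction on $e(G)$. If $e(G)=0$, the transcendence degree is zero, and (3) with $A=\emptyset$ gives $Z\ge\beta(d)\ge\beta(d-tj)$. Otherwise, let $uv$ be the edge given by Lemma B.1.

Suppose first that $S_{uv}$ is algebraic over $F$. Let $G'$ be obtained by deleting only the edge $uv$. Then $(G',d,Z+t)$ is admissible, and the induction hypothesis for this triple is the desired inequality.

Suppose now that $S_{uv}$ is transcendental over $F$. Since $S_{uu}$ and $S_{vv}$ are algebraic, $S_{uu}S_{vv}-S_{uv}^2\ne0$. Thus $j\ge1$, and the Schur complement $S'$ of this $2\times2$ block has rank at most $2(j-1)+1$.

Let $G'=G-\{u,v\}$, and let $F'$ be generated over $F$ by rows $u$ and $v$ of $S$. Then
$$\operatorname{trdeg}_FF'\le e(G)-e(G').$$
The matrix $S'$ differs from the corresponding principal submatrix of $S$ by a matrix over $F'$. So $F'(S')=F(S)$, and the entries of $S'$ outside the edges of $G'$ are algebraic over $F'$. By additivity of the transcendence degree,
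$$e(G)-\operatorname{trdeg}_FF(S)\ge e(G')-\operatorname{trdeg}_{F'}F'(S').$$
The induction hypothesis for $(G',d-t,Z)$, $S'$, $F'$ and $j-1$ completes the proof. ∎

**Lemma B.3.** *Let $\Omega$ be a symmetric $N\times N$ matrix over $F$ of rank at least $2r$. Let $\mathbf X$ be an $N\times d$ matrix over an extension of $F$, with $\mathbf X^\top\Omega\mathbf X=0$. Then*
$$\operatorname{trdeg}_FF(\mathbf X)\le Nd-\beta(d)+\beta(d-r).$$

*Proof.* We may assume that $r\le d$ and that $F$ is algebraically closed. After a change of basis over $F$, the matrix $\Omega$ is the direct sum of $r$ blocks $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and one further block.

Consider an $N\times d$ matrix of variables. Call $(p_{ka})_a$ and $(q_{ka})_a$ its two rows in block $k$, for $0\le k<r$. The equations satisfied by $\mathbf X$ are given by the polynomials
$$f_{ab}=\sum_{k=0}^{r-1}(p_{ka}q_{kb}+p_{kb}q_{ka})+(\text{a quadratic form in the other rows}).$$

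Give $p_{ka}$ the weight $c-2ka-k^2$, give $q_{kb}$ the weight $c+2kb$, and give the other variables weight 1, where $c$ is large. The monomial $p_{ka}q_{kb}$ then has weight
$$2c+(b-a)^2-\big(k-(b-a)\big)^2.$$
For $0\le b-a<r$, the unique heaviest monomial of $f_{ab}$ is therefore $p_{b-a,a}\,q_{b-a,b}$.

These monomials use pairwise disjoint variables, and there are $\sum_{k<r}(d-k)=\beta(d)-\beta(d-r)$ of them. They belong to the initial ideal of $I=(f_{ab})$ for any monomial order refining the weights. A homogeneous ideal and its initial ideal have the same Hilbert function (Eisenbud, 1995, Theorem 15.26), hence the same codimension. So $I$ has codimension at least $\beta(d)-\beta(d-r)$. The domain $F[\mathbf X]$ is a quotient of the polynomial ring modulo $I$, which gives the bound. ∎

### B.3 Proof of Theorem 5.1

Let $Z=\max_A[\beta(d-t|A|)-t\,e(\mathcal G-A)]$, so that $(\mathcal G,d,Z)$ is admissible. By Proposition 4.1 and Theorem 4.2, it is enough to show that $\operatorname{def}_t(\mathcal G,d)\le Z$.

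Take generic arms and stack them in a $tn\times d$ matrix $\mathbf X$. Let $\rho$ be the rank of the family
$$x_s^{(i)}x_s^{(j)\top}+x_s^{(j)}x_s^{(i)\top},\qquad s\le t,\ ij\in E.$$
The blind space is the orthogonal complement of this family, so $\operatorname{def}_t(\mathcal G,d)=\beta(d)-\rho$.

The linear relations of the family form a space of dimension $\kappa=t\,e(\mathcal G)-\rho$ over $\mathbb Q(\mathbf X)$. We record each relation as a symmetric block-diagonal matrix with $t$ blocks supported on $E$. Take a basis $\Omega^1,\dots,\Omega^\kappa$ of this space and new indeterminates $\xi_1,\dots,\xi_\kappa$, and set
$$\Omega=\sum_l\xi_l\Omega^l=\operatorname{diag}(\Omega_1,\dots,\Omega_t).$$
Then $\mathbf X^\top\Omega\mathbf X=0$. Also $\mathbb Q(\mathbf X,\Omega)=\mathbb Q(\mathbf X,\xi)$, so

$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\mathbf X,\Omega)=tnd+\kappa. \tag{7}$$

We now bound the same quantity by adjoining $\Omega$ first. Let $j_s=\lfloor\operatorname{rank}(\Omega_s)/2\rfloor$ and $r=\sum_sj_s$. Applying Lemma B.2 to each block, and then the convexity of $\beta$, gives

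$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\Omega)\le\sum_{s=1}^t\Big[e(\mathcal G)+\frac{Z-\beta(d-tj_s)}t\Big]\le t\,e(\mathcal G)+Z-\beta(d-r). \tag{8}$$

Since $\operatorname{rank}\Omega\ge2r$, Lemma B.3 gives

$$\operatorname{trdeg}_{\mathbb Q(\Omega)}\mathbb Q(\mathbf X,\Omega)\le tnd-\beta(d)+\beta(d-r). \tag{9}$$

Adding (8) and (9) and comparing with (7), we get $\kappa\le t\,e(\mathcal G)+Z-\beta(d)$. This says that $\beta(d)-\rho\le Z$.

Finally, (2) holds with $\lambda=1$ at $t=\max\{T_1,4\}$. So $Z=0$ for this $t$, and $t_\star\le\max\{T_1,4\}$. ∎

### B.4 Proof of Proposition 5.2

The table lists the least value of each side of (2) for $|A|=0,1,\dots$, as long as the right side is positive.

| $t$ | $\mathcal G$ | $d$ | Left side | Right side |
|---|---|---|---|---|
| 1 | two disjoint $K_6$ | 7 | 30, 25, 20, 16, 12, 9, 6 | 28, 21, 15, 10, 6, 3, 1 |
| 2 | $K_6$ | 7 | 30, 20, 12, 6 | 28, 15, 6, 1 |
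| 3 | $K_{12}$ | 19 | 198, 165, 135, 108, 84, 63, 45 | 190, 136, 91, 55, 28, 10, 1 |

Take generic arms. By polarization, it suffices to find a nonzero quadratic form that vanishes on the span of the arms of each clique in each round.

In the first two cases, these spans are two hyperplanes, and the product of their equations works. This is the dual of the classical example $K_{6,6}$ in dimension four (see Bolker and Roth, 1980).

In the third case, the spans $U_1,U_2,U_3$ have 7-dimensional orthogonal complements in $\mathbb R^{19}$, which meet pairwise in $\{0\}$. Since $21-19=2$, there are two independent relations
$$a_1+a_2+a_3=0,\qquad b_1+b_2+b_3=0,\qquad a_s,b_s\in U_s^\perp.$$
A relation with one zero term is trivial, so $a_1,b_1,a_2,b_2$ are linearly independent. The form $\langle a_1,x\rangle\langle b_2,x\rangle-\langle a_2,x\rangle\langle b_1,x\rangle$ is therefore nonzero, and it vanishes on each $U_s$. ∎

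### B.5 Proof of Corollary 5.3

Let $d=N-q-1$. The generic $q$-dimensional rigidity matroid of $K_N$ is dual to the matroid of the matrices $x_ix_j^\top+x_jx_i^\top$, $i\ne j$, for generic $x_i\in\mathbb R^d$. This is due to Brakensiek et al. (2024), and is stated in this form in Jackson and Tanigawa (2025, Theorem 1.1). The latter matroid has rank $\beta(d)$.

The complement of $H$ consists of $t$ disjoint copies of a graph $G$. The rank formula for dual matroids gives
$$e(H)-\operatorname{rank}(H)=\operatorname{def}_t(G,d).$$
The first equality of Theorem 5.1 applies here, as its proof also covers $d=1$ and graphs without edges.

Given $A\subseteq V(G)$, let $U$ be the set of nodes outside the $t$ copies of $A$. Then $d-t|A|=|U|-q-1$. If $|U|\ge q+1$,
$$\beta(d-t|A|)-t\,e(G-A)=e(H[U])-q|U|+\binom{q+1}2.$$
Otherwise the left side is nonpositive. So the defect is at most the maximum in the corollary. The reverse inequality is Maxwell's bound: $H[U]$ has rank at most $q|U|-\binom{q+1}2$ when $|U|\ge q+1$. ∎

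## C. Sample Complexity Analysis

Note that $K\ge d\ge2$, so $L\ge2$.

### C.1 Proof of Theorem 5.4

**Lower bound.** Fix a sequence of fewer than $t_\star$ joint arms, and a nonzero $\mathbf Q$ in its blind space. The value $x^\top\mathbf Qx'$ is not constant on $\mathcal X^2$, because both the arms and their differences span $\mathbb R^d$. For large $c$, the matrices $\mathbf M_\star+c\mathbf Q$ and $\mathbf M_\star-c\mathbf Q$ therefore have disjoint sets of best edge-arms.

The probability of playing this sequence and then stopping with a given answer is the same under these two matrices as under $\mathbf M_\star$. Each answer is wrong for at least one of the two. So the strategy stops after this sequence with probability at most $2\delta$. There are at most $K^{nt_\star}$ such sequences.

**Upper bound.** Use $nt_\star$ distinct arms to form a $t_\star$-round allocation. Its blind space is zero, by genericity. Repeat it cyclically. After $c$ cycles, the least-squares error on each edge-arm is a centered Gaussian of variance at most $w\sigma^2/c$, for a constant $w=w(\mathcal G,\mathcal X)$. Let
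$$\varepsilon_c=\sigma\sqrt{2w(L+2\log c)/c}\ \le\ \varepsilon_1.$$
With probability at least $1-\delta/(2c^2)$, all errors after $c$ cycles are at most $\varepsilon_c$.

Stop when one estimate exceeds all others by more than $2\varepsilon_c$. This rule is $\delta$-correct by a union bound. The hypothesis says that $4\varepsilon_1<\Delta_{\min}$, so the run lasts more than $c$ cycles with probability at most $\delta/(2c^2)$. Summing over $c\ge1$ gives $\mathbb E[\tau]\le(1+\delta)t_\star$.

For the last assertion, Proposition 4.1 with $|A|=n-1$ gives $(n-1)t_\star\ge d$. So $K\ge d+1$, the generic set $\mathcal X$ lies in no affine hyperplane, and the lower bound applies. ∎

### C.2 Proof of Theorem 5.5

We use the matrix Chernoff bounds (Tropp, 2015, Theorem 5.1.1). Let $Y$ be a sum of independent positive semi-definite $p\times p$ matrices of norm at most $\rho$, with $\mu_-\mathbf I\preceq\mathbb EY\preceq\mu_+\mathbf I$. Then

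$$\mathbb P\big(\lambda_{\min}(Y)\le\mu_-/2\big)\le p\,\mathrm e^{-\mu_-/(8\rho)},\qquad \mathbb P\big(\|Y\|\ge R\big)\le p\,\mathrm e^{-R/\rho}\quad\text{for }R\ge\mathrm e^2\mu_+. \tag{10}$$

**Upper bound.** Write $T=T_\lambda$ and $h=\lceil\lambda d\rceil\le2\lambda d$. Take a maximal subgraph of $\mathcal G$ with degrees at most $h$, and let $A$ be its set of nodes of degree $h$. This subgraph contains every edge of $\mathcal G-A$, and it has at least $h|A|/2$ edges.

If $T|A|\le d/2$, then (2) gives $e(\mathcal G-A)\ge\lambda d^2/(8T)$. Otherwise $h|A|/2>\lambda d^2/(4T)$. Passing to a largest cut, we obtain a bipartite subgraph with degrees at most $h$ and at least $\lambda d^2/(16T)$ edges.

After $O(TL^2)$ rounds, the copies of this subgraph contain $N=\lceil256\lambda d^2L^2\rceil$ edges. Fix $N$ of them in advance, and keep one reward from each. They form a bipartite graph on (round, node) pairs, with degrees at most $h$.

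Draw all arms independently from a G-optimal design on $\mathcal X$. By the theorem of Kiefer and Wolfowitz (1960), after a linear change of coordinates we have $\mathbb E[xx^\top]=\mathbf I$ and $\|x\|^2\le d$ on $\mathcal X$. For a right node $v$, let $B_v=\sum_{u\sim v}x_ux_u^\top$. The design matrix is $\mathbf A=\sum_vB_v\otimes x_vx_v^\top$. We apply (10) three times.

- The sum $\sum_vB_v=\sum_u\deg(u)\,x_ux_u^\top$ has mean $N\mathbf I$ and terms of norm at most $hd$. It dominates $(N/2)\mathbf I$ except with probability $d\,\mathrm e^{-16L^2}\le\delta/4$.
- Let $R=8\lambda dL\ge\mathrm e^2h$. All the $B_v$ have norm at most $R$, except with probability $Nd\,\mathrm e^{-8\lambda L}\le\mathrm e^{-2L}\le\delta/4$. Here we used $257\lambda L^2\le\mathrm e^{4\lambda L}$ and $d^3\le\mathrm e^{2L}$.
- Condition on left arms with these two properties. The terms of $\mathbf A$ are then independent and have norm at most $Rd$, and $\mathbb E\mathbf A\succeq(N/2)\mathbf I$. So $\mathbf A\succeq(N/4)\mathbf I$ except with probability $d^2\mathrm e^{-2L}\le\delta/4$.

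On these events, the least-squares error on each edge-arm has variance at most $4\sigma^2d^2/N\le\varepsilon^2/(64L^2)$. All errors are at most $\varepsilon/2$ except with probability $2K^2\mathrm e^{-8L^2}\le\delta/4$. The empirically best edge-arm is then $\varepsilon$-optimal.

**Lower bound.** Suppose that $32t<T_\lambda$. Then (2) fails at $32t$, so some set $A$ satisfies
$$t|A|<d/32,\qquad 2t\,e(\mathcal G-A)<\lambda\beta(d)/16.$$
For each of the $\beta(d)$ edge-arms $z$, let $\mathbb P_z$ be the law of the run when $z$ has value $2\varepsilon$ and all others have value 0. Let $\mathbb P_0$ correspond to $\mathbf M_\star=0$.

Let $\mathcal E_z$ be the event that the strategy outputs $z$ or assigns an arm of $z$ to a node of $A$. Each arm belongs to $d$ edge-arms, so at most $1+dt|A|$ of these events occur in any run. The average of $\mathbb P_0(\mathcal E_z)$ over $z$ is thus at most $1/3+1/16$.

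Let $\nu_z$ be the expected number of rewards of $z$ observed on $\mathcal G-A$ under $\mathbb P_0$. Halt the run just before an arm of $z$ is first pulled on $A$. The halted run determines $\mathcal E_z$, and it observes $z$ only on $\mathcal G-A$.

We bound the total variation distance between its laws under $\mathbb P_0$ and $\mathbb P_z$ in two ways. Coupling until the first observation of $z$ gives $\min\{1,\nu_z\}\le\sqrt{\nu_z}$. The Kullback–Leibler divergence is at most $2\nu_z\varepsilon^2/\sigma^2$, so Pinsker's inequality gives $\sqrt{\nu_z}\,\varepsilon/\sigma$. Hence
$$\mathbb P_z(\mathcal E_z)\le\mathbb P_0(\mathcal E_z)+\sqrt{\nu_z/\lambda}.$$

The average of $\nu_z$ is less than $\lambda/16$. By concavity of the square root, some $z$ has
$$\mathbb P_z(\mathcal E_z)\le\tfrac13+\tfrac1{16}+\tfrac14<\tfrac23.$$
Under $\mathbb P_z$, the only $\varepsilon$-optimal answer is $z$, so the strategy succeeds with probability less than $2/3$. ∎

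## D. Generalization

### D.1 When $\mathbf M_\star$ is not symmetric

The two directions of an edge measure the symmetric and skew-symmetric parts of $\mathbf M_\star$ separately. Suppose that $t\ge4$ and that (2) holds with $\lambda=1$. Theorem 5.1 shows that generic arms determine the symmetric part. They also determine the skew-symmetric part, as follows.

The triple $(\mathcal G,d-1,0)$ is admissible. Relations among the matrices $x_s^{(i)}x_s^{(j)\top}-x_s^{(j)}x_s^{(i)\top}$ are skew-symmetric block matrices $\Omega$ with $\mathbf X^\top\Omega\mathbf X=0$.

Lemma B.2 holds for skew-symmetric $S$ with the same proof, the pivot determinant being $S_{uv}^2$.

In Lemma B.3, use the blocks $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, indexed by $k=1,\dots,r$. The polynomial $f_{ab}$ then begins with $\sum_k(p_{ka}q_{kb}-p_{kb}q_{ka})$. The same weights give coprime leading monomials for $1\le b-a\le r$, and there are $\beta(d-1)-\beta(d-1-r)$ of them.

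The argument of Section B.3, with $d-1$ in place of $d$ inside every $\beta$, now gives rank at least $\beta(d-1)$. This is the dimension of the space of skew-symmetric matrices. Hence $\max\{T_1,4\}$ rounds also identify an arbitrary $d\times d$ matrix.
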